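# The Optimal Convergence Rate of Hyperrectangular Volume Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

FairSquare and several later verifiers bound the probability of a formula by filling it with disjoint hyperrectangles. We determine how fast such bounds can converge, for every fixed formula over real closed fields and for a class of product distributions that includes Gaussians. We (*i*) show that the optimal rate of a sequence of hyperrectangles is $(\log^{k(u-1)}N/N)^{1/(k-1)}$, in the sense that some sequence attains this error after $N$ terms and no sequence has error of smaller order. Here $k\ge2$ is the number of variables per constraint needed to describe the boundary, and $u$ is an unambiguous certificate complexity associated with its corners. We (*ii*) show that for input splitting the same law holds with decision-tree depth in place of $u$. We (*iii*) give an $n$-variable formula on which every execution of FairSquare's density-directed algorithm has error $\Omega(N^{-2/n})$, while the optimum is $\Theta(\log^{n-2}N/N)$.

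## 1. Introduction

Axis-parallel boxes are a common currency of probabilistic verification. They have been used to bound path probabilities [13], to prove fairness of decision-making programs [1], to bound posterior distributions [3], and to verify neural networks [5, 10]. Under independent inputs, the probability of a box is a product of one-dimensional terms, and disjoint boxes inside an event certify a lower bound on its probability. In this paper, we ask how quickly such certificates can improve.

***Convergence without a rate.*** Albarghouthi, D'Antoni, Drews and Nori [1] reduce fairness verification to computing the weighted volume of a formula $\varphi\subseteq\mathbb R^n$. Their algorithm SYMVOL asks an SMT solver for one disjoint box after another. Their refinement ADF-SYMVOL steers the solver towards large boxes, and they show that it converges in the limit.

The rate matters, because proving $\Pr[\varphi]>t$ requires an error below the margin $\Pr[\varphi]-t$. The best general estimate we know of is the folklore $O(N^{-1/(n-1)})$ for $N$ boxes, obtained by bisection. It leaves open whether a solver that may place boxes anywhere can do better, and on which formulas.

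***The rate as an invariant of the formula.*** We show that the optimal rate is determined by two integers. The *arity* $k$ counts the variables in a single boundary constraint, and it fixes the power of $N$. The total number of variables, and the way constraints share them, have no effect on this power.

The second integer comes from query complexity. Where constraints on disjoint sets of $k$ variables cross, $\varphi$ is locally a Boolean function of their signs. The width needed to write these functions as unambiguous DNFs fixes the power of $\log N$.

***Contributions.*** All our bounds count boxes rather than solver time, and their constants depend on the formula.

- For *regular* densities, such as Gaussians, we determine the optimal rate of every formula, both for arbitrary disjoint boxes and for input splitting. The matching lower bounds hold for infinitely many $N$ along every run. For convex formulas they hold for every $N$. (Secs. 4.1 and 4.2)
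- For *arbitrary* densities, formulas with at most $k$ variables per atom admit error $N^{-1/(k-1)}$, up to explicit logarithmic factors. (Sec. 4.3)
- We show that ADF-SYMVOL can miss the optimal exponent by a factor of $n/2$, whatever models the solver returns. (Sec. 5)

## 2. Overview and Illustration

For illustration, let all variables be uniform on $(0,1)$.

***One comparison.*** To fill the triangle $x<y$, we cut the square into quarters, keep the quarter inside the triangle, and recurse on the two diagonal quarters. After $a$ rounds we have about $2^a$ boxes and error about $2^{-a}$. The rate is $1/N$.

***Independent comparisons.*** For $x_1<y_1\wedge x_2<y_2$, we take products of a depth-$a$ square and a depth-$b$ square with $a+b\le L$. This gives about $L2^L$ boxes and error about $L2^{-L}$. The rate is $\log^2N/N$, whereas bisecting all four variables together gives $N^{-1/3}$.

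***Comparisons that share a variable.*** For $x<y\wedge x<z$, both comparisons are undecided only near the line $x=y=z$. At depth $a$ this involves about $2^a$ cubes, each of mass $8^{-a}$, which is a lower-order cost. The rate remains $1/N$. We will show that constraints with overlapping variables can always be separated at lower-order cost.

***Boolean structure.*** Let $z_j$ be the truth value of $x_j<y_j$, and let $\varphi$ say that $z_1,z_2,z_3$ are not all equal. Then
$$\varphi\equiv(z_1\wedge\neg z_2)\vee(z_2\wedge\neg z_3)\vee(z_3\wedge\neg z_1).\tag{1}$$
The three terms exclude one another and each has two comparisons, so the rate is $\log^2N/N$. A decision tree must sometimes read all three bits. We will show that, as a result, the optimal rate of input splitting is $\log^4N/N$.

## 3. Formulas, Runs and Corners

### 3.1 Runs and densities

Let $\varphi\subseteq\mathbb R^n$ be defined by a formula over real closed fields. As in [1], its free variables are the probabilistic variables of a program. They are independent and have probability density functions (PDFs), and we write $\mu$ for their joint law. A *box* is a product of open intervals, possibly unbounded.

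**Definition 1 (Packings and runs).** A *packing* is a countable family of disjoint boxes $H$ with $\mu(H\setminus\varphi)=0$. Its *error* is $\mu(\varphi)-\sum_H\mu(H)$. A *run* is a packing listed as a sequence, with empty boxes allowed, and $\mathrm{err}(N)$ is the error of its first $N$ boxes. We write $\mathrm{opt}(N)$ for the infimum of the errors of packings with at most $N$ boxes.

A family is *tree-like* if every finite subfamily with at least two members is split into two nonempty parts by a hyperplane $x_i=c$ that meets none of its members.

Every execution of SYMVOL or ADF-SYMVOL gives a run, by taking interiors. Recursively splitting the input space along coordinates gives a tree-like run.

**Definition 2 (Regular PDFs).** A PDF $p$ is *regular* if both of the following hold.

1. It vanishes outside an open interval $J$ and is bounded away from $0$ on compact subsets of $J$.
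2. The interval $J$ can be cut at countably many points into open intervals $J_t$, of masses $w_t$, such that $\sum_tw_t^{1/3}<\infty$ and, for some constant $C$,
$$\max\{|x|,\ p(x),\ 1/p(x)\}\le Cw_t^{-C}\quad\text{on }J_t.$$

Uniform PDFs are regular. So are Gaussian and Laplace PDFs (cut at the integers) and Cauchy PDFs (cut at $\pm1,\pm2,\pm4,\dots$). For regular PDFs, $\Omega$ denotes the product of the intervals $J$.

### 3.2 Arity and corners

We write $Z(f)$ for the real zero set of a polynomial $f$. Let $\partial\varphi$ be the set of points of $\Omega$ that have no neighborhood on which $\varphi$ is almost everywhere (a.e.) constant.

**Definition 3 (Arity).** The *arity* of $\varphi$ is the least $k\ge1$ such that $\partial\varphi$ is covered by the zero sets of finitely many nonconstant polynomials, each involving at most $k$ variables.

The arity is at most the largest number of variables in an atom of a quantifier-free form of $\varphi$. If $k=1$, finitely many boxes give the exact volume, so we assume $k\ge2$.

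**Definition 4 (Corners).** A *corner* consists of a nonempty box $Q\subseteq\Omega$, polynomials $f_1,\dots,f_m$ with $m\ge0$, and a function $g:\{0,1\}^m\to\{0,1\}$, such that:

1. the $f_j$ involve pairwise disjoint *blocks* of exactly $k$ variables;
2. each $f_j$ has a zero in $Q$, and none of its $k$ partial derivatives has a zero in $Q$;
3. $\varphi=g([f_1>0],\dots,[f_m>0])$ a.e. in $Q$.

Let $\mathrm{UC}(g)$ be the least $w$ such that $g^{-1}(1)$ is a disjoint union of subcubes, each fixing at most $w$ bits. This is the *unambiguous 1-certificate complexity* of $g$. Let $\mathrm D(g)$ be its decision-tree depth, and let $\deg(g)$ be its degree as a real multilinear polynomial. All three are $0$ for constant functions. Maximizing over all corners of $\varphi$, we define
$$e=\max\deg(g),\qquad u=\max\mathrm{UC}(g),\qquad d=\max\mathrm D(g).$$
Then $1\le e\le u\le d\le n/k$, where the first inequality is proved in Lemma 5. These integers depend on the PDFs only through $\Omega$.

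## 4. Optimal Rates

For $r\ge1$ and $N\ge 2$, put
$$\rho_r(N)=\left(\frac{(\log N)^{k(r-1)}}{N}\right)^{1/(k-1)}.$$
All proofs appear in Appendix A.

### 4.1 The rate of a run

The following theorem is our main result.

**Theorem 1 (Optimal rate).** *Let the PDFs be regular and let $\varphi$ have arity $k\ge2$. There is $c>0$ such that:*

1. *Some run has $\mathrm{err}(N)=O(\rho_u(N))$, and every run has $\limsup_N\mathrm{err}(N)/\rho_u(N)\ge c$.*
2. *Some tree-like run has $\mathrm{err}(N)=O(\rho_d(N))$, and every tree-like run has $\limsup_N\mathrm{err}(N)/\rho_d(N)\ge c$.*

*If $\varphi$ is closed, the rate in (1) is attained by disjoint compact hyperrectangles contained in $\varphi$, and hence by an execution of SYMVOL.*

Thus, on a fixed formula, the freedom to place boxes anywhere is worth at most a polylogarithmic factor over input splitting. It improves the rate exactly when $u<d$.

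The lower bounds follow from an inequality for finite packings.

**Theorem 2 (Weight of a packing).** *Under the assumptions of Theorem 1, there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every finite packing with error at most $\varepsilon$ satisfies*
$$\sum_H\mu(H)^{1-1/k}\ \ge\ c\log^u(1/\varepsilon).$$
*For tree-like packings, $u$ can be replaced by $d$.*

Intuitively, we place a small random copy of $\{0,1\}^m$ across a corner. The packing cuts it into an unambiguous DNF for $g$, so some box must have faces close to $u$ of the constraints. Any one box can be close in this way at essentially one scale per constraint.

### 4.2 Bounds for every budget

With degree in place of certificate complexity, the lower bound also applies to packings tailored to a single value of $N$.

**Theorem 3 (Every budget).** *Under the assumptions of Theorem 1, there is $c>0$ with $\mathrm{opt}(N)\ge c\,\rho_e(N)$ for all $N\ge2$.*

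**Corollary 1 (Convex formulas).** *If, in addition, $\varphi$ is convex, then $e=u=d$ and $\mathrm{opt}(N)=\Theta(\rho_u(N))$.*

### 4.3 Arbitrary densities

The algorithms of [1] accept any PDFs. The polynomial part of our upper bound holds in the same generality.

**Theorem 4 (Distribution-free rate).** *Let $\varphi$ be a Boolean combination of polynomial inequalities with at most $k$ variables each, where $k\ge2$. Suppose that any family of atoms with exactly $k$ variables each and pairwise disjoint variable sets has at most $\nu$ members, where $\nu\ge1$. Then, for any PDFs, some tree-like run has $\mathrm{err}(N)\le C\rho_\nu(N)$ for all $N\ge2$, with $C$ independent of the PDFs.*

## 5. Examples and Comparison with ADF-SYMVOL

### 5.1 Examples

The following rates hold for independent Gaussian inputs and fixed $n\ge2$.

| Formula | $k$ | $u$ | Order of $\mathrm{opt}(N)$ |
|---|---|---|---|
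| $x_1+\dots+x_n\ge0$ | $n$ | $1$ | $N^{-1/(n-1)}$ |
| $\bigwedge_{j\ge2}x_1\ge x_j$ | $2$ | $1$ | $1/N$ |
| $x_1\le x_2\le\dots\le x_n$ | $2$ | $\lfloor n/2\rfloor$ | $(\log N)^{2\lfloor n/2\rfloor-2}/N$ |
| Not-all-equal formula (1) | $2$ | $2$ | $(\log N)^2/N$ |

The arities are as listed because a polynomial that vanishes on an open piece of a hyperplane is divisible by its equation. The first three rows then follow from Theorems 3 and 4. For the chain, we use a corner around a point with $x_1=x_2<x_3=x_4<\cdots$.

In the last row, $\mathbb R^6$ is itself a corner, with $\deg(g)=2$ and $\mathrm D(g)=\mathrm{UC}(\neg g)=3$. Theorem 3 gives the lower bound, and Theorem 4 applied to each term of (1) gives the upper bound. By Theorem 1, the optimal rate is $\log^4N/N$ both for tree-like runs on $\varphi$ and for arbitrary runs on $\neg\varphi$. FairSquare obtains upper bounds by filling $\neg\varphi$, so its lower and upper bounds can have different optimal rates.

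### 5.2 The cost of a common threshold

ADF-SYMVOL [1] assigns to each variable a step function with finitely many steps, called an *approximate density function* (ADF). It maintains a threshold $\mathit{lb}$, initially $1$. It samples any closed box in $\varphi$ that is disjoint from the earlier ones and whose every side has ADF-integral at least $\mathit{lb}$. When no such box exists, it multiplies $\mathit{lb}$ by a fixed $\lambda\in(0,1)$. This is the schedule assumed in the convergence theorem of [1].

**Theorem 5 (Suboptimality of ADF-SYMVOL).** *Let $n=2m$ and $\varphi\equiv\bigwedge_{j=1}^m0\le x_j\le y_j\le1$, with uniform PDFs on $(0,1)$. Fix $\lambda$ and any ADFs that are positive on $[0,1)$. There is $c>0$ such that every execution has $\mathrm{err}(N)\ge cN^{-2/n}$ for all $N\ge1$. In contrast, $\mathrm{opt}(N)=\Theta(\log^{n-2}N/N)$.*

The theorem also covers executions with sample maximization, since enlarging a sample preserves the threshold condition. With twenty variables, the algorithm needs $\Omega(\varepsilon^{-10})$ samples to reach error $\varepsilon$, while $\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ boxes suffice. The common threshold makes it exhaust boxes that are small in all blocks before it may take a heavier box that is very small in one.

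## 6. Related Work

***Probabilistic verification.*** Sankaranarayanan et al. [13] bound probabilities of polyhedra using boxes, and Albarghouthi et al. [1] extend this to real closed fields. Beutner et al. [3] and Boetius et al. [5] prove completeness results for interval and branch-and-bound methods. Marzari et al. [10] prove #P-hardness of exact counting for neural networks. These results concern eventual convergence or growing formulas. We are not aware of an earlier determination of the optimal rate for a general fixed formula.

***Approximation by boxes.*** Counting the dyadic cells that meet a boundary is standard. Scott and Nowak [14] use it for dyadic decision trees, with rates that depend on the total number of relevant features. Our exponent depends on the number of features per constraint, even when all $n$ are relevant. Tan et al. [16] prove lower bounds for trees on additive regression models. Vaishampayan [17] determines the optimal entropy of interactive partitions for a single comparison.

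Our products of dyadic partitions are hyperbolic crosses [6]. Averaging over scale vectors with a fixed sum, as we do for Theorem 3, goes back to Roth [12].

***Volume computation.*** Moment relaxations give a different kind of certificate for semialgebraic volume, with their own rates [9] and their own use of sparsity [15]. Our lower bounds do not apply to them.

***Query complexity.*** Göös, Pitassi and Watson [7] separate decision-tree depth from unambiguous certificate complexity, and lift the separation to rectangle partitions in communication complexity. Theorem 2 is in the spirit of such lifting, with a real inequality as the gadget. The not-all-equal function is a classical example from Nisan and Szegedy [11].

***Future work.*** When $e<u$, our bounds place $\mathrm{opt}(N)$ between $\rho_e(N)$ and $\rho_u(N)$, and we leave its exact order open. It would also be useful to find a simple solver-driven rule that attains the rate of Theorem 1.

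## A. Proofs

We begin with notation and five preliminary lemmas. Put $\alpha=1-1/k\ge1/2$. The symbols $\lesssim$ and $\asymp$ hide constants that depend on $n$ and on the polynomials involved. These constants depend on the PDFs only where regularity is assumed. Lebesgue measure is written $|\cdot|$.

We use the following published facts.

- **(F1)** [2, Thm. 1.1] Let $V\subseteq\mathbb R^t$ be an algebraic set of dimension at most $j$, defined by polynomials of degree at most $D$. Any $s$ affine functions realize $O_{t,D}(s^j)$ sign conditions on $V$. Hence $V$ meets $O_{t,D}(s^j)$ cells of any grid with at most $s$ intervals per axis, however they are spaced.
- **(F2)** [8, Lemma 2] For a real polynomial $P$, there are $c,a,b>0$ with $|P(x)|\ge c(1+\|x\|^2)^{-a}\operatorname{dist}(x,Z(P))^b$ for all $x$. If $Z(P)$ is empty, this holds with the distance replaced by $1$.
- **(F3)** [4] Quantifier elimination produces polynomials whose number and degrees are bounded independently of the coefficients of the input. Two coprime polynomials on $\mathbb R^t$ have a common zero set of dimension at most $t-2$. An algebraic set of that dimension does not disconnect a ball.

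For a box $Q$ of positive mass, let $\mu_Q$ be $\mu$ conditioned on $Q$. This is again a product measure with PDFs. A *tiling* of $Q$ is a countable family of disjoint sub-boxes of positive mass that covers $\mu$-almost all of $Q$. For a set $S$ of variables, the *$(S,s)$-grid* of $Q$ cuts each side indexed by $S$ into $s$ intervals of equal mass.

All our tilings arise by repeatedly cutting boxes into slabs. They and their subfamilies are therefore tree-like.

The *$q$-weight* of a family of boxes in $Q$ is $\sum_H\mu_Q(H)^q$. It decreases with $q$, and uniform bounds on it multiply under successive refinement. *Weight* means $\alpha$-weight. A family has *order* $r\ge1$ in $Q$ if
$$\#\{H:\mu_Q(H)\ge\tau\}\lesssim\tau^{-\alpha}(1+\log(1/\tau))^{r-1}\qquad(0<\tau\le1).$$

**Lemma 1 (Composition).** *Replace each member of a disjoint family $\mathcal A$ by a family of order $r$ in that member, with a uniform constant.*

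1. *If $\mathcal A$ has finite weight, the result has order $r$.*
2. *If $\mathcal A$ has order $r'$, the result has order $r+r'$.*

*Moreover, a packing of order $r$ and error zero, listed by decreasing mass, has $\mathrm{err}(N)\lesssim\rho_r(N)$.*

*Proof.* The number of resulting boxes of mass at least $\tau$ is
$$\lesssim\tau^{-\alpha}(1+\log(1/\tau))^{r-1}\sum_{A\in\mathcal A:\ \mu_Q(A)\ge\tau}\mu_Q(A)^\alpha .$$
This gives (1). In case (2), each dyadic range of masses contributes $\lesssim(1+\log(1/\tau))^{r'-1}$ to the sum, and there are $\lesssim1+\log(1/\tau)$ ranges.

For the last claim, let $\tau_i$ be the $i$th largest mass. Either $\tau_i\le i^{-1/\alpha}$, or $\log(1/\tau_i)\le2\log i$ and the definition of order gives $i\lesssim\tau_i^{-\alpha}\log^{r-1}(2i)$. In both cases $\tau_i\lesssim(\log^{r-1}(2i)/i)^{k/(k-1)}$. Now sum over $i>N$. ∎

**Lemma 2 (One polynomial).** *Let $f$ be a nonconstant polynomial in a set $S$ of $t\le k$ variables. For any PDFs, every box $Q$ of positive mass has a tiling by boxes missing $Z(f)$, with the following bounds uniform in $Q$.*

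1. *If $t<k$, it has bounded $q$-weight for some fixed $q<\alpha$.*
2. *If $t=k$, it has order $1$.*

*Proof.* Recursively replace each box that meets $Z(f)$ by its $(S,2)$-grid. By (F1), there are $\lesssim2^{a(t-1)}$ boxes at depth $a$, each of relative mass $2^{-at}$. The unfinished mass therefore tends to zero. The $q$-weight is bounded whenever $q>1-1/t$, which gives (1). For (2), sum $2^{a(k-1)}$ over the depths with $2^{-ak}\ge\tau$. ∎

The next lemma is the reason that shared variables cost no logarithm.

**Lemma 3 (Overlapping variables).** *Let $f,f'$ be nonzero polynomials in sets $S\ne S'$ of $k$ variables, with $S\cap S'\ne\emptyset$. There are $q<\alpha$ and $C$ such that, for any PDFs, every box $Q$ of positive mass has a tiling of $q$-weight at most $C$ in which no tile meets both $Z(f)$ and $Z(f')$.*

*Proof.* Call a box *bad* if it meets both zero sets. We first construct a finite tiling whose bad tiles have small weight.

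Let $I=S\cap S'$ have $i$ elements. Put $\theta=i/k$, $A=S\setminus I$ and $A'=S'\setminus I$. Take the $(I,s)$-grid of $Q$, with $s$ to be chosen. For each of its cells $B\subseteq\mathbb R^I$, let
$$X_B=\{y\in\mathbb R^A:\ f(v,y)=0\text{ for some }v\in B\}.$$
Let $\xi_B$ be the larger of $1/s$ and the mass of $X_B$ under the $A$-marginal of $\mu_Q$.

For a.e. $y$, the polynomial $f(\cdot,y)$ is nonzero. By (F1), such a $y$ lies in $\lesssim s^{i-1}$ of the $s^i$ sets $X_B$. Hence
$$\operatorname{avg}_B\xi_B\lesssim1/s.\tag{2}$$

Over $B$, use the $(A,t)$-grid with $t=\lceil1/\xi_B\rceil\le s$. By (F3), the boundary of $X_B$ lies in the zero set of a nonzero polynomial of bounded degree. A cell that meets $X_B$ either lies inside $X_B$ or meets this zero set. The number of such cells is therefore at most
$$\xi_Bt^{k-i}+O(t^{k-i-1})\lesssim t^{k-i-1}.$$
Their weight in the $A$-coordinates is $\lesssim t^{k-i-1-(k-i)\alpha}=t^{-\theta}\le\xi_B^\theta$.

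Do the same for $f'$ and $A'$, obtaining $\xi'_B$, and take the product of the two grids over $B$. A tile is bad only if its $A$-cell meets $X_B$ and its $A'$-cell meets the corresponding set for $f'$. So the bad tiles have weight
$$\lesssim s^{-i\alpha}\sum_B(\xi_B\xi'_B)^\theta\le s^\theta\operatorname{avg}_B\bigl(\xi_B^{2\theta}+{\xi'_B}^{2\theta}\bigr)\lesssim s^{\theta-\min(1,2\theta)}\le s^{-1/k}.$$
Here we used (2), together with Jensen's inequality if $2\theta\le1$, and with $\xi_B,\xi'_B\le1$ otherwise.

Fix $s$ so that this weight is at most $1/4$. There are at most $s^{2k}$ tiles, each of relative mass at least $s^{-2k}$. Choose $q\in(0,\alpha)$ with $s^{2k(\alpha-q)}\le2$. The bad tiles then have $q$-weight at most $1/2$.

Now recurse on the bad tiles. The unfinished mass after $a$ rounds is at most $2^{-a}$, and the finished tiles have total $q$-weight at most $2s^{2k}$. ∎

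For regular PDFs, a *base box* is a product of intervals $J_t$ from Definition 2.

**Lemma 4 (Coprime polynomials).** *Let the PDFs be regular, and let $f,h$ be nonzero coprime polynomials in a set $S$ of $k$ variables. Every nonempty box $Q$ inside a base box has a tiling of weight $\lesssim\log(2/\mu(Q))$ that cuts only variables in $S$ and in which no tile meets both $Z(f)$ and $Z(h)$.*

*Proof.* We work in $\mathbb R^S$. Recursively replace each box that meets both zero sets by its $(S,2)$-grid. Let $n_a$ be the number of cells at depth $a$ that meet both sets. Put $s=2^a$ and $\Lambda=2/\mu(Q)$.

By (F1), $n_a\lesssim s^{k-1}$. So we obtain a tiling, of weight $\lesssim1+\sum_an_as^{-(k-1)}$. It suffices to show that, for a fixed $\gamma>0$,
$$n_a\le\Lambda^{O(1)}s^{k-1-\gamma},\tag{3}$$
since $\sum_a\min\{1,\Lambda^{O(1)}2^{-\gamma a}\}\lesssim\log\Lambda$.

By regularity, the coordinates, the PDFs and their reciprocals are bounded by $\Lambda^{O(1)}$ on $Q$. Each interval of the $(S,s)$-grid therefore has length between $\Lambda^{-O(1)}/s$ and $\Lambda^{O(1)}/s$. On a cell counted by $n_a$, we thus have $f^2+h^2\le\Lambda^{O(1)}/s^2$.

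Apply (F2) to $f^2+h^2$, whose zero set we call $V$. If $V$ is empty, then $n_a=0$ for $s>\Lambda^{O(1)}$, and (3) follows. Otherwise, every counted cell lies within distance $\sigma=\Lambda^{C}s^{-\gamma}$ of $V$, for constants $C\ge0$ and $0<\gamma\le1$. If $\sigma>1$, then (3) follows from $n_a\lesssim s^{k-1}$.

Suppose $\sigma\le1$. By (F3) and (F1), the part of $V$ within distance $1$ of $Q$ is covered by $\Lambda^{O(1)}\sigma^{-(k-2)}$ cubes of side $\sigma$. Their concentric triples cover the counted cells. Since $\sigma s\ge1$, each triple meets at most $\Lambda^{O(1)}\sigma s$ grid intervals per axis. By (F1), at most $\Lambda^{O(1)}(\sigma s)^{k-1}$ of the corresponding cells meet $Z(f)$. Multiplying gives $n_a\le\Lambda^{O(1)}\sigma s^{k-1}$, which is (3). ∎

Now let $\varphi$ have arity $k\ge2$. Cover $\partial\varphi$ by the zero sets of finitely many pairwise non-proportional irreducible polynomials with at most $k$ variables each. Let $Y$ be the union of the zero sets of those with fewer than $k$ variables. For each $k$-element variable set $S$ that occurs, let $f_S$ be the product of the polynomials with exactly this variable set, and let $h_S=\prod_{i\in S}\partial_if_S$.

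The polynomials $f_S$ and $h_S$ are coprime. Indeed, if an irreducible factor $\pi$ of $f_S$ divided $\partial_if_S$, it would divide $\partial_i\pi$, which is nonzero and of smaller degree.

**Lemma 5 (Finding corners).** *Let $Q\subseteq\Omega$ be a nonempty box missing $Y$. Suppose that the sets $S$ for which $f_S$ has a zero in $Q$ are pairwise disjoint, and that for each of them $h_S$ has no zero in $Q$. Then $Q$, with these $f_S$, is a corner. Moreover, $\varphi$ has a corner whose function is nonconstant.*

*Proof.* After reflecting coordinates, each of these $f_S$ is increasing in each of its variables on $Q$. In its block, any two points with $f_S>0$ are joined to their coordinatewise maximum by segments on which $f_S>0$. The same holds for $f_S<0$, using the minimum. So each pattern of strict signs defines a connected open subset of $Q$. This subset misses $\partial\varphi$, so $\varphi$ is a.e. constant on it. This defines $g$.

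For the second claim, let $X$ be the union of all sets $Z(f_S)\cap Z(h_S)$ and all sets $Z(f_S)\cap Z(f_{S'})$ with $S\ne S'$. By (F3), $\dim X\le n-2$. By minimality of $k$, some ball $B\subseteq\Omega\setminus Y$ meets $\partial\varphi$.

If $\partial\varphi\cap B\subseteq X$, then $\varphi$ is a.e. constant on the connected set $B\setminus X$, and hence on $B$, a contradiction. So some point of $\partial\varphi$ lies outside $X\cup Y$. A small box around it is a corner with $m=1$ and nonconstant $g$. ∎

### Proof of Theorem 4

Apply Lemma 2(1) successively to the nonconstant atom polynomials with fewer than $k$ variables. Multiply together the atom polynomials that have the same set of $k$ variables, and apply Lemma 3 successively to each overlapping pair of products. The resulting tiling of $\mathbb R^n$ has bounded weight.

In each tile, at most $\nu$ of the products have a zero. Apply Lemma 2(2) to each of these in turn. By Lemma 1, the final tiling has order $\nu$, and $\varphi$ is constant on each tile. List the tiles inside $\varphi$ by decreasing mass and apply the last claim of Lemma 1. ∎

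### Proof of Theorem 2

***Random tests.*** Fix a corner with $m\ge1$, and a common zero $o\in Q$ of $f_1,\dots,f_m$. Reflect coordinates so that all partial derivatives of each $f_j$ in its own block are positive. Let $K$ be an open cube centered at $o$ with closure in $Q$. On $K$, the density of $\mu$ is bounded below, and these derivatives lie in some interval $[c_0,C_0]$ with $c_0>0$.

Write $K=K_0\times K_1\times\dots\times K_m$, where $K_j$ corresponds to block $j$ and $K_0$ to the remaining variables. We replace each box of the packing by its intersection with $K$.

Let $W_j$ be the cube concentric with $K_j$ and of half its side. Define the *shell*
$$\Sigma_j(\delta)=\{x\in W_j:\ -2\delta<f_j(x)\le-\delta\}.$$
Every axis-parallel line meets $\{x\in K_j:|f_j(x)|\le t\}$ in length $\lesssim t$. For small $\delta$, the axis-parallel lines passing near the center of $W_j$ meet the shell in length $\gtrsim\delta$. Hence $|\Sigma_j(\delta)|\asymp\delta$.

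Fix a small $\delta_0$ and put $\kappa=3/c_0$. For a vector $a$ of $m$ nonnegative integers, let $\delta_j=\delta_02^{-a_j}$ and $|a|=\sum_ja_j$. The *test at scale $a$* draws independent uniform points $x_0\in K_0$ and $x_j\in\Sigma_j(\delta_j)$. Its *test points* are
$$\{x_0\}\times\prod_{j=1}^m\bigl(x_j+\kappa\delta_j\{0,1\}^k\bigr)\subseteq K.$$
In block $j$, we have $f_j\le-\delta_j$ at the vertex $x_j$, and $f_j\ge\delta_j$ at every other vertex. Each test point has density $\lesssim2^{|a|}$ and lies in
$$E_a=\{x\in K:\ \delta_j\le|f_j(x)|\le C\delta_j\text{ for all }j\},$$
for a constant $C$. Every point of $K$ belongs to $O(1)$ of the sets $E_a$.

Let $U\subseteq K$ be the set where the indicator of the union of the packing differs from $g([f_1>0],\dots,[f_m>0])$. If the error is at most $\varepsilon$, then $|U|\lesssim\varepsilon$. Call a test *faithful* if no test point lies in $U$. A union bound gives
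$$\Pr\nolimits_a[\text{not faithful}]\lesssim2^{|a|}\,|U\cap E_a|.\tag{4}$$

***A faithful test finds a box that fixes many bits.*** Choose the corner so that $\mathrm{UC}(g)=u$. In block $j$, keep only $x_j$ and the vertex $x_j'$ adjacent to it along the first coordinate. The resulting $2^m$ points form a copy of $\{0,1\}^m$, labeled by the signs of the $f_j$.

The trace of a box on this copy is empty or a subcube. On a faithful test, the nonempty traces partition $g^{-1}(1)$. So some trace fixes at least $u$ bits.

For tree-like packings, choose the corner so that $\mathrm D(g)=d$. We claim that if every nonempty trace fixes at most $w$ bits, then $\mathrm D(g)\le w$. We use induction on the number of nonempty traces. The claim is clear if there is at most one.

Otherwise, a coordinate hyperplane separates the corresponding boxes into two nonempty groups. It must pass between $x_j$ and $x'_j$ for some $j$, so every nonempty trace fixes bit $j$. Query that bit. Each branch has fewer traces, each fixing at most $w-1$ of the remaining bits. This proves the claim, so some trace fixes at least $d$ bits.

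***One box serves few scales.*** Let $R\subseteq K_j$ be a box with sides $b_1,\dots,b_k$, volume $\ell^k$ and longest side $b\ge\ell$. Write $\delta=\delta_j$. Let $\mathrm{one}(R,\delta)$ and $\mathrm{both}(R,\delta)$ be the probabilities that $R$ contains exactly one, or both, of $x_j,x_j'$.

Any translate of $R$ meets the shell in volume at most $\ell^k$. Integrating along the longest side shows that this volume is also $\lesssim\delta\ell^k/b$.

If exactly one of the two points lies in $R$, then the first coordinate of $x_j$ lies in a set of length at most $2\kappa\delta$. Given all the other coordinates, the shell confines the second coordinate to length $\lesssim\delta$. This event therefore has volume $\lesssim\delta^2\ell^k/(b_1b_2)$.

Dividing by the volume of the shell, we obtain
$$\mathrm{both}(R,\delta)\lesssim\ell^{k-1},\qquad\mathrm{one}(R,\delta)\lesssim\ell^k\min\Bigl\{\frac1\delta,\ \frac1b,\ \frac{\delta}{b_1b_2}\Bigr\}.$$
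Take the geometric mean of the last two terms with exponents $\frac{k-2}{k-1}$ and $\frac1{k-1}$, and use $b_1b_2b^{k-2}\ge\ell^k$. This gives
$$\mathrm{one}(R,\delta)\lesssim\ell^{k-1}\min\{\ell/\delta,\ (\delta/\ell)^{1/(k-1)}\}.$$
Since $\ell^{k-1}=|R|^\alpha$, summing over any $L$ dyadic values of $\delta$ yields
$$\sum_\delta\mathrm{one}(R,\delta)\lesssim|R|^\alpha,\qquad\sum_\delta\mathrm{both}(R,\delta)\lesssim L|R|^\alpha.\tag{5}$$

***Counting.*** Let $L=\lfloor\log_2(1/\varepsilon)/(2m)\rfloor$. For each $a\in\{0,\dots,L-1\}^m$, the bound (4) is $O(\sqrt\varepsilon)$, which is at most $1/2$ for small $\varepsilon$. So, with probability at least $1/2$, some box has a nonempty trace fixing at least $u$ bits.

Fix a box $H=R_0\times\dots\times R_m$ and a set $F$ of bits. The probability that its trace is nonempty and fixes exactly $F$ is
$$\Pr[x_0\in R_0]\prod_{j\in F}\mathrm{one}(R_j,\delta_j)\prod_{j\notin F}\mathrm{both}(R_j,\delta_j).$$
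The first factor is $\lesssim|R_0|^\alpha$. By (5), the sum over $a$ is $\lesssim L^{m-|F|}|H|^\alpha\lesssim L^{m-|F|}\mu(H)^\alpha$. Summing over $H$ and over all $F$ with $|F|\ge u$, we get
$$L^m\lesssim L^{m-u}\sum_H\mu(H)^\alpha.$$
This is the theorem. The tree-like case is the same, with $d$ in place of $u$. ∎

### Proof of Theorem 1

***Upper bounds.*** The base boxes tile $\Omega$ with finite $\frac13$-weight. Refine them by Lemma 2(1) for each polynomial defining $Y$, and then by Lemma 3 for each overlapping pair $f_S,f_{S'}$. We obtain a tiling of finite $q$-weight for some $q<\alpha$. Each tile $Q$ misses $Y$, and the $f_S$ that have a zero in $Q$ have pairwise disjoint variable sets.

For each such $S$, apply Lemma 4 to $f_S,h_S$ in $Q$, and take the product of these tilings. The total weight is
$$\lesssim\sum_Q\mu(Q)^\alpha\log^n(2/\mu(Q))\lesssim\sum_Q\mu(Q)^q<\infty.$$
By Lemma 5, every tile is now a corner.

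Consider one such corner, with function $g$. Partition $g^{-1}(1)$ into subcubes that fix at most $u$ bits each. For each subcube, apply Lemma 2(2) successively to the polynomials whose bits it fixes, and keep the tiles with the prescribed signs.

Each of these at most $2^n$ families has order $u$. Different families are disjoint, because their subcubes disagree on some sign. Together they fill $\varphi$ in the corner up to a null set. Lemma 1 now gives a packing of order $u$ and error zero, and hence a run with $\mathrm{err}(N)\lesssim\rho_u(N)$.

For a tree-like run, follow an optimal decision tree for $g$ instead, and apply Lemma 2(2) at each query. The result is tree-like and has order $d$.

***Compact boxes.*** If $\varphi$ is closed, these boxes lie in $\varphi$, because the density is positive on them. From each side, remove a compact subinterval that leaves $1\%$ of the mass at each end, and recurse on the two ends. This exhausts the mass of the side by disjoint compact intervals, with $2^i$ intervals of relative mass $0.98\cdot100^{-i}$ for each $i\ge0$.

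Taking products replaces each box by disjoint compact boxes. Their relative masses $\beta_t$ are the same for every box and satisfy $\sum_t\beta_t^\alpha<\infty$. The number of new boxes of mass at least $\tau$ is $\sum_t\#\{H:\mu(H)\ge\tau/\beta_t\}$, so the order is still $u$.

***Lower bounds.*** Suppose that a run has $\mathrm{err}(N)\le\eta\rho_u(N)$ for all large $N$. By Hölder's inequality,
$$\sum_{N<i\le2N}\mu(H_i)^\alpha\le N^{1/k}\,\mathrm{err}(N)^\alpha\le\eta^\alpha\log^{u-1}N.$$
Summing over dyadic ranges gives $\sum_{i\le N}\mu(H_i)^\alpha\le O(1)+C\eta^\alpha\log^uN$, with $C$ independent of the run.

On the other hand, Theorem 2 applies with $\varepsilon=N^{-1/k}$ for large $N$. It bounds the same sum below by a fixed positive multiple of $\log^uN$. Hence $\eta$ is bounded below by a positive constant independent of the run. The tree-like case is the same, with $d$ in place of $u$. ∎

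### Proof of Theorem 3

Take a corner with $\deg(g)=e$, and a monomial of $g$ of that degree. Shrink every block outside this monomial to a box on which its polynomial has constant sign. The coefficient of the monomial is unchanged, because its degree is maximal. So we may assume that $m=e$ and that $z_1\cdots z_m$ has a nonzero coefficient in $g$.

Consider a packing with $N$ boxes and error $\varepsilon$. We use the tests from the proof of Theorem 2, now with all $2^{km}$ test points.

***Detection.*** Sum $g([f_1>0],\dots,[f_m>0])$ over the test points, with signs given by the parity of the vertex. In block $j$, the alternating sum of $[f_j>0]$ is $-1$, and that of a constant is $0$. So the total is, up to sign, the top coefficient of $g$, which is nonzero.

On a faithful test, the indicator of some box therefore has a nonzero alternating sum. This box contains $x_0$ in its $K_0$-factor, and each of its other $km$ sides contains exactly one of the two test values. We say that such a box *detects* the test.

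Let $\beta_j$ be the shortest side of a box in block $j$. Detection confines each coordinate of $x_j$ to a set of length at most twice the smaller of $\kappa\delta_j$ and the corresponding side. So the condition in block $j$ has probability
$$\lesssim\delta_j^{k-1}\min\{1,\beta_j/\delta_j\}.\tag{6}$$

***Fat boxes rarely detect.*** Call a box *fat in block $j$* if $\beta_j\ge M\delta_j$, where $M\ge1$ is to be chosen. Condition on everything except $x_j$, and fix one of the $2^{k(m-1)}$ choices of vertices in the other blocks. The boxes that contain this choice and $x_0$ have disjoint projections to block $j$.

If such a projection can detect, it has a vertex at which $|f_j|\lesssim\delta_j$. If it is also fat, it contains a cube of side $M\delta_j$ at that vertex. This cube lies in a set $\{x\in K_j:|f_j(x)|\le CM\delta_j\}$ of volume $\lesssim M\delta_j$. So there are $\lesssim(M\delta_j)^{1-k}$ such projections.

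By (6), the probability that a box fat in some block detects the test is $\lesssim M^{1-k}$. Fix $M$ so that this is at most $1/2$.

***Counting.*** For each $a$, with probability at least $1/2$, either the test is not faithful or it is detected by a box that is fat in no block. We sum this over the $\gtrsim L^{m-1}$ vectors with $|a|=L$.

By (4) and the bounded overlap of the sets $E_a$, the first alternative contributes $\lesssim2^L\varepsilon$. By (6), each box contributes to the second alternative
$$\lesssim2^{-L(k-1)}\prod_{j=1}^m\ \sum_{a_j:\ \delta_j>\beta_j/M}\min\{1,\beta_j/\delta_j\}\lesssim2^{-L(k-1)}.$$
Thus, for a constant $C$ and all $L\ge1$,
$$L^{m-1}\le C2^L\varepsilon+CN2^{-L(k-1)}.$$
Take the least $L$ for which the last term is at most $L^{m-1}/2$. For large $N$, we have $2^{L(k-1)}L^{m-1}\asymp N$ and $L\asymp\log N$. Hence $\varepsilon\gtrsim L^{m-1}2^{-L}\asymp\rho_m(N)$. Small $N$ are covered by the monotonicity of $\mathrm{opt}$. ∎

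### Proof of Corollary 1

Consider a corner with $g\not\equiv0$ and a common zero $o$ of its polynomials. Then $o$ lies in the closure $\bar\varphi$. As $t\downarrow0$, the sets $(\bar\varphi-o)/t$ increase to a convex cone. This cone agrees a.e. with the union, over $z\in g^{-1}(1)$, of the open regions in which the independent linear forms $v\mapsto\nabla f_j(o)\cdot v$ have sign pattern $z$.

A convex cone is closed under addition. So if $g(z)=g(z')=1$, then $g$ accepts every vector that agrees in each bit with $z$ or with $z'$. Therefore $g^{-1}(1)$ is a subcube, and $\deg(g)=\mathrm{UC}(g)=\mathrm D(g)$. Theorems 1 and 3 give the claim. ∎

### Proof of Theorem 5

The formula is convex and has arity $2$. The box $\Omega$ is a corner whose function is the conjunction of $m=n/2$ bits. So Corollary 1 gives the stated order of $\mathrm{opt}(N)$.

Let the ADFs take values in $[c_0,c_1]$ on $[0,1)$, where $c_0>0$. Let $t$ be the value of $\mathit{lb}$ when the $N$th box is sampled. The first $N$ boxes then have all sides at least $\eta=t/c_1$, and in particular $\eta\le1$.

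***The error is $\gtrsim t$.*** Fix a point in each of the triangles of blocks $2,\dots,m$. The cross-sections of the sampled boxes are disjoint rectangles $[l,r]\times[l',r']$ in the first triangle, with $r\le l'$.

The strip $0\le y-x\le\eta/2$ has area at least $3\eta/8$ in the unit square. A rectangle that meets it has $l'-r\le\eta/2$ and covers at most $\eta^2/8$ of it. Such a rectangle also contains the points $(x,x+\eta)$ for all $x\in[l'-\eta,r]$, an interval of length at least $\eta/2$.

By disjointness, at most $2/\eta$ rectangles meet the strip. So an area of at least $\eta/8$ stays uncovered. Integrating over the other blocks gives $\mathrm{err}(N)\ge2^{-(m-1)}\eta/8$.

***The threshold is $\gtrsim N^{-1/m}$.*** This is clear if $t=1$. Otherwise, no box was available at threshold $t/\lambda$. So every closed cube in $\varphi$ of side $\sigma=t/(\lambda c_0)$ meets one of the first $N$ boxes.

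Let $M=\lfloor1/(3\sigma)\rfloor$, and consider the squares
$$[3i\sigma,(3i+1)\sigma]\times[(3i+1)\sigma,(3i+2)\sigma],\qquad0\le i<M.$$
They lie in the triangle, and no rectangle with $r\le l'$ meets two of them. Their $m$-fold products are therefore $M^m$ cubes in $\varphi$, no two of which meet the same sampled box.

Hence $M^m\le N$, and so $1/(3\sigma)\le M+1\le2N^{1/m}$. This gives $t\ge\lambda c_0N^{-1/m}/6$. Combining the two estimates yields $\mathrm{err}(N)\gtrsim N^{-2/n}$. ∎
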